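# When Do Small Alphabets Suffice? Near-Lossless Label Subsets for Potts Energies and a Factor-Two Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Move-making algorithms cope with large label sets by optimizing over a few labels per variable at a time. For the Potts model, the Alphabet SOUP framework guarantees a factor of two for any covering choice of these subsets. We show that whether better subsets can be found depends on how the sublevel sets of the data terms intersect.

Suppose that these intersections form only chains of bounded length. Then we construct, in polynomial time, a family of moves whose best member, solved exactly, is within a factor 1+ε of the optimum. The number of labels per variable is independent of the graph, the weights and the size of the label set. It is exponential in 1/ε, which is necessary unless P = NP. If instead the intersections contain arbitrarily deep binary trees, then no efficiently computed subsets of constant size beat the factor two, assuming the Unique Games Conjecture and P ≠ NP. For data terms based on matroids or on label hierarchies these methods give a dichotomy under the same assumptions: the limiting factor is either one or two.

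## 1. Introduction

Energy minimization in computer vision often involves thousands of labels per variable. A common remedy is to offer each variable a small subset of its labels and solve the reduced problem. Gould, Amat and Koller [10] developed this into a general framework, Alphabet SOUP, in which the subsets may differ between variables and may depend on the current assignment.

Their bound does not improve when the subsets are larger or better chosen. For the Potts model it is two, as for α-expansion [2]. They asked which subsets give better bounds, how the reduced problems relate to the linear programming (LP) relaxation, and whether good subsets can be found dynamically. Behind these questions is a basic one. *Can we efficiently find a constant number of labels per variable that retain a nearly optimal assignment?*

The optimal assignment is NP-hard to find or even to approximate closely, so the subsets must be chosen without knowing it. Keeping the labels that each data term prefers is not enough, since a variable may inherit its label from far away.

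We prove three results.

First, when the data terms have a *skeleton* of bounded height, a constant number of labels gives a factor 1+ε on every graph (Theorem 3.3). This covers data terms that are saturated outside a bounded number of labels, exact incidence costs in a fixed dimension, and taxonomies of bounded depth. It also allows higher-order consistency potentials of bounded order and range. The dependence on ε is optimal unless P = NP (Theorem 3.4).

Second, when the data terms have unbounded *splitting depth*, no efficiently chosen constant number of labels improves on the factor two, assuming the Unique Games Conjecture and P ≠ NP (Theorem 3.5). This happens already for unimodal data terms on an ordered label set.

Third, for matroids and hierarchies these two cases are exhaustive (Corollary 3.6).

## 2. Background and Related Work

We consider n variables with a common finite label set L, and energies

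$$E(x)=\sum_i\theta_i(x_i)+\sum_c\theta_c(x_c)$$

with nonnegative rational potentials. The minimum is denoted E\*. In a *Potts energy* the clique potentials are $w_{ij}[x_i\ne x_j]$.

More generally, θ_c is a *consistency potential* of range λ ≥ 1 and weight w_c if:

- it is zero on constant assignments and lies in $[w_c/\lambda,w_c]$ on all others;
- $\theta_c(z_c)\le\theta_c(y_c)$ whenever $y_i=y_j$ implies $z_i=z_j$ for all $i,j\in c$.

The label-independent robust potentials of [15] are examples.

A *γ-expansion move* [10] from x is specified by subsets $A_i^\gamma\subseteq L$. It lets variable i take any value in $A_i^\gamma\cup\{x_i\}$. We say that an algorithm *achieves factor α with s labels* if it runs in polynomial time and outputs a family of products $A_1\times\dots\times A_n$, with all $|A_i|\le s$, one of which contains an assignment of energy at most αE\*.

Approximation algorithms are the case s = 1. Kleinberg and Tardos [14] achieve factor two for every Potts energy, which is optimal under the Unique Games Conjecture (UGC) [18]. For multiway cut, where the data terms are seeds, the factor 1.2787 is achievable [3], and the UGC rules out anything below 1.2325 [6, 18]. We know of no earlier guarantee for these problems that improves with a constant s independently of |L|.

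Persistency methods [7, 16, 19] discard labels without any loss, but do not bound how many remain. The closest to our approach is that of Shekhovtsov [19], who certifies a relabeling map by testing it on the whole local polytope. We use an approximate version of this test, and show that mixtures of maps with constant range pass it. Indyk *et al*. [12] bound the loss from nearest-neighbor pruning in metric energies. Their retained label set grows with n.

Our proofs borrow several tools. The use of the ellipsoid method follows Carr and Vempala [5]. The passage from a gap instance to hardness follows Manokaran *et al*. [18]. The new parts there are the gap instance and soundness against sparse *fractional* assignments. The Ramsey argument is inspired by the lower bound for privately learning thresholds [1], and Lemma 3.2 is related in spirit to the stable learners of [4].

## 3. Choosing the Subsets

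### 3.1. Label Geometries

A *geometry* is a family 𝓕 of nonempty subsets of L, called *flats*, that contains L and is closed under nonempty intersection. An energy is *admissible* for 𝓕 if every nonempty sublevel set $\{a:\theta_i(a)\le t\}$ is a flat.

**Definition 3.1.** A *skeleton* of 𝓕 is a geometry 𝓗 ⊆ 𝓕 with a label rep(G) for each G ∈ 𝓗, such that every flat F contains rep(G) for the smallest G ∈ 𝓗 containing F. Its *height* is the largest number of members in a chain of 𝓗.

The *splitting depth* of 𝓕 is the largest N for which there are flats $F_\sigma$, indexed by binary strings of length at most N, such that $F_{\sigma0}$ and $F_{\sigma1}$ are disjoint subsets of $F_\sigma$.

If all chains in 𝓕 have at most d members, then 𝓕 is its own skeleton of height at most d, with any choice of rep(G) ∈ G.

### 3.2. Constructing the Moves

The main subroutine summarizes a distribution P on L by a map $g_P:L\to L\cup\{*\}$ with few values. The symbol ∗ means "keep the current label."

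Fix a skeleton of height at most d and a rational η ∈ (0, 1/2]. The *level* of G ∈ 𝓗 is the number of members in a longest chain of 𝓗 with top G. Set Λ = ⌈3d/η⌉ and $\beta_d=\eta/2$. For j = d, …, 1 set

$$\delta_j=\frac{\beta_j}{2\cdot4^{\Lambda}},\qquad \beta_{j-1}=\frac{\delta_j^4}{32\Lambda}.$$

Draw independent thresholds: $u_j$ uniformly from $[\delta_j,2\delta_j]$, and $t_j$ from $[2\delta_j,\beta_j]$ with $\ln t_j$ uniform. The same thresholds are used for every P.

Initially all labels are unmarked. At any time, Q denotes P restricted to the unmarked labels, without renormalizing. Stage j = 1, …, d has two steps.

1. Call a level-j member G a *candidate* if $Q(G)\ge u_j$. Give the mark ∗ to every unmarked label that lies in at least two candidates.
2. *Accept* each candidate that now has $Q(G)\ge t_j$, and give its unmarked labels the mark rep(G).

At the end, give all remaining labels the mark ∗. Let $g_P(a)$ be the mark of a.

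**Lemma 3.2.** *For every outcome of the thresholds:*

*(a) $g_P$ takes at most $\exp(O(5^d/\eta))$ values;*

*(b) $P\{a:g_P(a)=*\}\le\eta$;*

*(c) if P(F) = 1 for a flat F, then all values of $g_P$ lie in $F\cup\{*\}$.*

*Moreover, for any two distributions,*

$$\mathbb E\sum_a\min(P(a),P'(a))\,[g_P(a)\ne g_{P'}(a)]\le\eta\,\|P-P'\|_1.\tag{1}$$

The small constant in (1) is the key. It means that relabeling creates almost no new boundaries. We cannot apply the summary to the unknown optimum. Instead, we apply it to a sequence of points of the LP relaxation, chosen by the ellipsoid method, until every point is well served by one of the maps found. The ranges of these maps are our subsets.

### 3.3. Theoretical Guarantees

All proofs are in the appendix.

**Theorem 3.3.** *Fix d, r ≥ 2, λ and ε ∈ (0,1). There is an $s=\exp(O(5^d\lambda r^2/\varepsilon))$ and a deterministic polynomial-time algorithm with the following property. Its input is an assignment x, an explicitly listed skeleton of height at most d of some geometry, and an energy admissible for that geometry whose clique potentials are consistency potentials of range λ on at most r variables. Its output is a list of moves $\gamma_1,\dots,\gamma_K$ with $|A_i^{\gamma_k}|\le s$, and probabilities $p_k$, such that*

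$$\sum_kp_k\,E(x^k)\le(1+\varepsilon)E^*+\varepsilon E(x),$$

*where $x^k$ is the result of the optimal $\gamma_k$-expansion move from x.*

If none of these moves improves x, then $E(x)\le\frac{1+\varepsilon}{1-\varepsilon}E^*$. For a Potts energy we can take x from [14], and so achieve factor 1+3ε with s+1 labels. A single move drawn from p gives the same factor in expectation.

**Theorem 3.4.** *There is a constant c > 0 such that, unless P = NP, for no s ≥ 2 can an algorithm achieve factor 1 + c/log s with s labels. This holds for Potts energies admissible for the geometry of singletons, pairs and L, which has height three.*

**Theorem 3.5.** *Assume the UGC and P ≠ NP. For every s and ε > 0 there is an N such that, for every fixed geometry of splitting depth at least N, no algorithm achieves factor 2−ε with s labels on its admissible Potts energies.*

Call a geometry *matroidal* if it consists of the nonempty flats of a loopless matroid. Call it a *hierarchy* if any two flats are nested or disjoint. For a class of geometries, consider the admissible Potts energies, with the geometry listed in the input. The *limiting factor* of the class is the infimum of the factors achievable with a constant number of labels.

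**Corollary 3.6.** *Consider a class of geometries, each matroidal or a hierarchy. If their splitting depth is bounded, the limiting factor is 1. Otherwise, assuming the UGC and P ≠ NP, it is 2.*

## 4. Examples

**Truncated Data Terms.** Suppose each data term equals its maximum on all but at most b labels, which may differ between variables. The flats are L and the nonempty sets of size at most b, so the height is at most b+1. Seeded segmentation is the case b = 1.

Every geometry that is invariant under all permutations of the labels has this form. Indeed, if its largest proper flat has size b, then every smaller nonempty set is an intersection of sets of size b. These geometries are uniform matroids, so Corollary 3.6 classifies all label-symmetric classes.

**Model Fitting.** Let the labels be any finite set of parameter vectors in $\mathbb R^k$, such as planar surface patches. Let each variable pay an outlier penalty unless its label satisfies given linear equations, such as passing through a measured point. The flats are the nonempty intersections of L with affine subspaces, and the height is at most k+1. The subset size therefore does not depend on how finely the parameters are quantized.

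**Taxonomies.** Let the labels be the leaves of a tree, and let each data term increase with the height of the common ancestor of the label and an observed class. This is a hierarchy. Its splitting depth is the depth of the largest complete binary tree that embeds in the taxonomy, and can be small even when the taxonomy is deep.

**Unimodal Data Terms.** On L = {1, …, q}, unimodal costs have intervals as sublevel sets. The splitting depth is ⌊log₂ q⌋, so Theorem 3.5 applies for large q. Thus exact incidence constraints permit a factor 1+ε, while tolerance intervals of arbitrary widths meet the factor-two barrier even in one dimension.

## 5. Discussion

For data terms with a skeleton of bounded height, the Potts problem reduces with arbitrarily small loss to its own restrictions to constant alphabets. Any approximation guarantee for the inner loop transfers to the full problem.

The results are theoretical. The reduced problems remain NP-hard, the constant s is large, and computing the subsets uses the LP over the full label set. The lower bounds concern subsets computed in polynomial time. They do not cover procedures that feed exact inner solutions back into the choice of subsets.

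Outside matroids and hierarchies our two conditions leave a gap. We do not know whether bounded splitting depth alone implies a limiting factor of one.

## A. Appendix

### Proof of Lemma 3.2

We maintain the following invariant: before stage j, every member of level below j has Q-mass at most $\beta_{j-1}$. It is vacuous for j = 1.

Write δ = δ_j. Distinct level-j members are disjoint or intersect in a member of lower level. If k = ⌈2/δ⌉ of them had mass at least δ, their union would have mass at least $k\delta-k^2\beta_{j-1}/2>1$. So at most 2/δ of them do, and step 1 marks mass at most

$$2\beta_{j-1}/\delta^2=\delta^2/(16\Lambda).\tag{2}$$

Since $t_j\ge u_j$, after step 2 every level-j member has mass below $t_j\le\beta_j$. This restores the invariant.

Each accepted member marks mass at least $2\delta_1$, and the recursion gives $\ln(1/\delta_1)=O(4^d\Lambda)$. This proves (a).

Since L ∈ 𝓗, mass at most $\beta_d$ is unmarked after stage d. By (2), the total mass marked ∗ is at most η/2 + d/(16Λ) ≤ η. This proves (b).

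For (c), let G be accepted at stage j. Then $Q(F\cap G)=Q(G)>\beta_{j-1}$, so F∩G is a flat contained in no member of level below j. The smallest member containing it is therefore G, and rep(G) ∈ F.

For (1), run the procedure on P and P′ together. At any time put

$$\Delta=\|P-P'\|_1+2\sum_a\min(P(a),P'(a))\,[\text{the status of }a\text{ differs in the two runs}],$$

where a status is a mark or "unmarked." Then $\|Q-Q'\|_1\le\Delta$. New disagreements arise only at labels unmarked in both runs. We bound their effect in each step, conditioning on all earlier thresholds.

In step 1, at most 4/δ members can be candidates in either run. Each is a candidate in exactly one run with probability at most Δ/δ. If the candidates agree, there is no new disagreement. Otherwise, by (2), the new disagreements have mass at most δ²/(8Λ). The expected increase of Δ is thus at most

$$2\cdot\frac{4\Delta}{\delta^2}\cdot\frac{\delta^2}{8\Lambda}=\frac\Delta\Lambda.$$

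In step 2, each new disagreement lies in a member accepted in exactly one run. A candidate G of the first run is accepted only there when $Q'(G)<t_j\le Q(G)$, and the mass affected is then at most Q′(G). Its expected contribution is at most

$$\frac{Q'(G)}{\Lambda}\Big(\ln\frac{Q(G)}{Q'(G)}\Big)_+\le\frac{(Q(G)-Q'(G))_+}{\Lambda}\le\frac1\Lambda\sum_{a\in G}(Q(a)-Q'(a))_+,$$

with the left side read as zero if Q′(G) = 0. Because of step 1, a label with Q(a) > 0 lies in at most one candidate of the first run. Sum over these candidates and add the symmetric term. The new disagreements have expected mass at most $\|Q-Q'\|_1/\Lambda$, so Δ increases by at most 2Δ/Λ in expectation.

The final marking creates no disagreement. Hence at the end $\mathbb E\Delta\le e^{3d/\Lambda}\|P-P'\|_1\le(1+2\eta)\|P-P'\|_1$, which is (1). □

### Proof of Theorem 3.3

Assume E(x) > 0, since otherwise x is optimal. Choose a rational η between ε/(4λr²) and ε/(2λr²). Put $w_{ij}=\sum_{c\ni i,j}w_c$ and

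$$\bar E(y)=\sum_i\theta_i(y_i)+\sum_{i<j}w_{ij}[y_i\ne y_j].$$

Then $E\le\bar E\le\lambda r^2E$.

Let s be the bound in Lemma 3.2(a), and let 𝓖 be the set of tuples g of maps $g_i:L\to L\cup\{*\}$ with at most s values each. Given g and y, define $z_i=g_i(y_i)$ if this is not ∗, and $z_i=x_i$ otherwise. Then z is reachable from x by the move with subsets $g_i(L)\setminus\{*\}$. A consistency potential can increase only if two equal labels become different. Therefore

$$E(z)-E(y)\le D(g,y):=\sum_i\big(\theta_i(z_i)-\theta_i(y_i)\big)+\sum_{i<j}w_{ij}[y_i=y_j,\ z_i\ne z_j].\tag{3}$$

Both $\bar E$ and D(g,·) are pairwise energies in y. So they extend linearly to the local polytope 𝓜 of consistent marginals $(\mu_i,\mu_{ij})$.

Fix μ ∈ 𝓜 and take $g_i=g_{\mu_i}$. We claim that

$$\mathbb E\,D(g,\mu)\le2\eta\bar E(\mu)+\eta\bar E(x).\tag{4}$$

Consider a pair ij. If $y_i=y_j=a$ and $z_i\ne z_j$, then either $g_i(a)\ne g_j(a)$, or both equal ∗ and $x_i\ne x_j$. We have $\mu_{ij}(a,a)\le\min(\mu_i(a),\mu_j(a))$ and $\|\mu_i-\mu_j\|_1\le2\mu_{ij}\{y_i\ne y_j\}$. By (1) and (b), the pair contributes at most

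$$w_{ij}\big(2\eta\,\mu_{ij}\{y_i\ne y_j\}+\eta[x_i\ne x_j]\big).$$

Next consider a variable i, and put P = μ_i. By admissibility, θ_i(a) is a nonnegative constant plus a nonnegative combination of terms [a ∉ F], with F a flat. For such an F with P(F) > 0, let P′ be P conditioned on F. Then $\|P-P'\|_1=2P(L\setminus F)$, and min(P,P′) = P on F. By (1), and by (c) applied to P′,

$$\mathbb E\,P\{a\in F:g_P(a)\notin F\cup\{*\}\}\le2\eta\,P(L\setminus F).$$

This also holds trivially if P(F) = 0. So the labels not marked ∗ contribute at most $2\eta\sum_aP(a)\theta_i(a)$. By (b), those marked ∗ contribute at most $\eta\theta_i(x_i)$. This proves (4).

Given the earlier thresholds, each of the 2d thresholds is compared with at most n|𝓗| numbers. We can therefore enumerate all outcomes, at most $(n|\mathcal H|+1)^{2d}$, and find a g for which D(g,μ) meets the bound (4). This is a polynomial-time separation oracle for the empty polytope

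$$\{\mu\in\mathcal M:\ D(g,\mu)\ge2\eta(\bar E(\mu)+\bar E(x))\text{ for all }g\in\mathcal G\}.$$

The ellipsoid method decides emptiness in polynomial time for a polytope that has such an oracle and inequalities of polynomial bit size [11]. Let $g^1,\dots,g^K$ be the tuples returned during its run. The same run is valid for the polytope defined by 𝓜 and these K inequalities, so that polytope is empty too. By the minimax theorem there are probabilities $p_k$ with

$$\sum_kp_kD(g^k,\mu)\le2\eta(\bar E(\mu)+\bar E(x))\quad\text{for all }\mu\in\mathcal M.$$

They are found by one LP of polynomial size, after dualizing the maximum over 𝓜. Take μ to be an optimal assignment and apply (3). The expected excess over E\* is at most $2\eta\lambda r^2(E^*+E(x))\le\varepsilon(E^*+E(x))$. □

### Proof of Theorem 3.4

There is a δ₀ > 0 such that the following is NP-hard [8]. Given a 3CNF formula with three distinct variables per clause and five occurrences per variable, distinguish the satisfiable case from the case in which every assignment violates a δ₀ fraction of the clauses. Fix a rational δ with 0 < δ < δ₀/11, and set h = ⌈(log₂ s)/δ⌉ and M = ⌈10(2h+3)/δ⌉.

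The labels are 0, 1, the strings in $\{0,1\}^h$, and private labels $\alpha_k,\alpha'_k$ for k ≤ M. To *confine* a variable to one or two labels, we give all other labels cost 8h+14. Each of the n formula variables becomes a bit $b_i$ confined to {0,1}.

*Switches.* A unit-weight switch for "b = β implies u = v" adds the data cost [b = β] and M gadgets, each scaled by 1/M. Gadget k has three new variables:

- p, confined to $\{\beta,\alpha_k\}$;
- p′, confined to $\{\alpha_k,\alpha_k'\}$, with cost 1 for $\alpha_k$;
- o, with cost $[o\ne\alpha_k]$.

It has unit Potts edges bp, pp′, p′o, ou and ov.

Suppose $u,v\notin\{\alpha_k,\alpha_k'\}$. The gadget's minimum cost is 4 when $p'=\alpha_k$, and is 3 + [b ≠ β] + [u ≠ v] when $p'=\alpha'_k$. So if u and v avoid the private labels, the switch has minimum cost 4 + [b = β, u ≠ v]. In general at most two gadgets are affected by private labels, so the switch costs at least this amount minus 10/M.

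*The instance.* For each clause, join two variables confined to different strings by a path of three switches. Each switch is active when its literal is false, and has weight one over the number of clauses.

For each tuple $U=(i_1,\dots,i_h)\in[n]^h$, create variables $z_{U,j,a}$ for 0 ≤ j ≤ h and $a\in\{0,1\}^h$. Confine $z_{U,0,a}$ to {a}. For j ≥ 1 and β ∈ {0,1}, add a switch of weight $(2n)^{-h}$ for

$$b_{i_j}=\beta\ \text{ implies }\ z_{U,j,a}=z_{U,j-1,a\oplus\beta e_j}.$$

The switches have total weight 2h+3. If the formula is satisfiable, then E\* ≤ 8h+12.

*Decoding.* Suppose that one of the output products contains an assignment of energy at most 8h+12+δ, with bits b. Its violated switches have weight at most 2δ, so b violates at most a 2δ fraction of the clauses. The active switches for each U form disjoint paths. Hence $z_{U,h,a}=a\oplus b_U$ for all but a 2δ fraction of the pairs (U,a). For some fixed a, the subsets therefore give a list of at most s strings for each U, which contains $b_U$ for all but a 2δ fraction of the U.

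Predict each bit of $b_U$ by the majority among the listed strings that agree with the preceding bits. If $b_U$ is listed, this makes at most log₂ s mistakes [17]. The average error rate is thus at most 3δ. So for some position j and some choice of the other indices, the prediction, as a function of $i_j$, differs from b on at most a 3δ fraction of the variables. This assignment violates at most an 11δ fraction of the clauses.

We find it in polynomial time by enumerating the product, a, j, the other indices and the preceding bits. Hence factor 1 + δ/(8h+12) is not achievable unless P = NP. □

### Proof of Theorem 3.5

We may assume ε < 1. Put ρ = ε/10, and let m ≥ 3s/ρ be a power of two. Fix flats $F_\sigma$ as in Definition 3.1, with N given by the next lemma.

A *k-chain* is a set of k binary strings of length at most N, totally ordered by the prefix relation. For a chain B, let $F_B$ be the flat of its shortest string. A *list system* assigns to each m-chain B a set $A(B)\subseteq F_B$ of size at most s.

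**Lemma A.1.** *If N is large enough in terms of s, m and ρ, there is a rational distribution on (m+1)-chains C such that, for every list system,*

$$\Pr\Big[\bigcap_{\sigma\in C}A(C\setminus\{\sigma\})\ne\emptyset\Big]\le\rho.$$

*Proof.* Let z be uniform in $\{0,1\}^N$. For T ⊆ [N], let z|T be the chain of prefixes of z with lengths in T. We seek a distribution on (m+1)-sets T and take C = z|T.

If none works, the minimax theorem gives a random list system A, independent of z, for which the event has probability above ρ for every T. For an m-set S, let $X_S$ be the random indicator vector of A(z|S). Use the inner product

$$\langle X_S,X_{S'}\rangle=\mathbb E\,|A(z|S)\cap A(z|S')|\in[0,s].$$

Call disjoint m-sets *interleaved* if their elements alternate. Let K be large. By Ramsey's theorem for 2m-sets with sK+1 colors, if N is large there are a number p ≥ 0 and a set $H=\{h_1<\dots<h_{4mK}\}$ in which all interleaved pairs have inner product in [p, p+1/K].

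*Lower bound on p.* Take m+1 consecutive blocks of K elements of H. For each transversal T at which the event holds, choose the least common label. Let the *type* of T record the positions of this label in the m+1 sorted lists. Some type has expected density at least $\gamma=\rho/s^{m+1}$. Two transversals of that type that differ in only one block have the same chosen label, since deleting that block gives the same list.

Pick two independent uniform elements from each block. By m+1 applications of Cauchy–Schwarz, all $2^{m+1}$ resulting transversals have this type with probability at least $\gamma^{2^{m+1}}$. In that case the lowest and the highest transversal share their label. If the two picks differ in every block, deleting the first block leaves interleaved sets whose lists intersect. Hence

$$p\ge\gamma^{2^{m+1}}-(m+2)/K.$$

*Upper bound on p.* Put $S_k=\{h_k,h_{k+2K},\dots,h_{k+2(m-1)K}\}$. For 0 ≤ j ≤ 2m, let $Y_j$ be the average of $X_{S_k}$ over jK < k ≤ (j+1)K. The sets $S_k$ and $S_{k'}$ are interleaved when 0 < k′−k < 2K. So

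$$\langle Y_j,Y_{j+1}\rangle\ge p,\qquad\|Y_j\|^2\le p+(s+1)/K,$$

and therefore $\|Y_j-Y_{j+1}\|^2\le4s/K$.

Every S used in $Y_0$ and every S′ used in $Y_{2m}$ satisfy max S + K ≤ min S′. Given A and the first max S bits of z, the list A(z|S) is fixed, while $F_{z|S'}$ is uniform among at least $2^K$ disjoint flats. So $\langle Y_0,Y_{2m}\rangle\le s2^{-K}$. Since $\|Y_0\|\le\sqrt s$,

$$p\le\langle Y_0,Y_1\rangle\le s2^{-K}+\sqrt s\,\|Y_1-Y_{2m}\|\le s2^{-K}+4ms/\sqrt K.$$

The two bounds conflict for large K. □

Write $\operatorname{tv}(\pi,\pi')=\frac12\|\pi-\pi'\|_1$.

**Lemma A.2.** *If distributions $\pi_0,\dots,\pi_m$ have supports of size at most s and no label lies in all the supports, then $\sum_{i<j}\operatorname{tv}(\pi_i,\pi_j)\ge m+1-3s$.*

*Proof.* We may assume that the sum is below m+1. After renumbering, $\sum_j\operatorname{tv}(\pi_0,\pi_j)\le2$. For each label in the support of π₀, choose an index whose distribution omits it. Let O be the set of chosen indices. Then |O| ≤ s and $\sum_{e\in O}\operatorname{tv}(\pi_0,\pi_e)\ge1$. By the triangle inequality,

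$$\sum_{e\in O}\sum_{j\notin O}\operatorname{tv}(\pi_j,\pi_e)\ge(m+1-s)-2s.\qquad\square$$

*The base instance.* Consider a weighted graph with a flat for each variable. A *fractional assignment* gives each variable v a distribution $\pi_v$ on its flat, and costs $\sum w_{uv}\operatorname{tv}(\pi_u,\pi_v)$. It is *sparse* if all supports have size at most s.

The base instance has one variable for each m-chain B, with flat $F_B$. Let n₀ be their number. Its edges have total weight m and are distributed as follows. Draw C from Lemma A.1, draw distinct σ, σ′ ∈ C uniformly, and join B = C∖{σ′} to B′ = C∖{σ}. By the two lemmas, every sparse fractional assignment costs at least

$$m(1-\rho)\frac{m+1-3s}{\binom{m+1}2}\ge2-4\rho.\tag{5}$$

*The reduction.* The UGC [13] states that for every ζ > 0 there is an R for which the following is NP-hard. Given a weighted graph with a bijection $\varphi_{uv}$ of [R] on each edge, distinguish whether some labeling ℓ satisfies $\ell(v)=\varphi_{uv}(\ell(u))$ on a 1−ζ fraction of the weight, or every labeling does so on at most a ζ fraction. Below, (u,v) is a random edge with a random orientation, and u alone has the corresponding marginal distribution.

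Fix a rational κ with 0 < κ ≤ ρ/(34m+n₀). We choose ζ last. Create a variable (u,B,t) with flat $F_B$ for every vertex u, every m-chain B and every $t\in B^R$. Add three families of edges, each described by a distribution and a total weight. In each, t is uniform.

1. *Total weight m.* Draw a base edge (B,B′). Join (u,B,t) to (u,B′,t′), where t′ replaces every σ in t by σ′.
2. *Total weight κR for each B.* Join (u,B,t) to (u,B,t′), where t′ resamples one random coordinate of t.
3. *Total weight 1/κ for each B.* Join (u,B,t) to (v,B,t′), where $t'_{\varphi_{uv}(k)}=t_k$ for all k.

With the data terms $3[a\notin F_B]$, this is an admissible Potts energy.

*Completeness.* Fix a label $a_\sigma\in F_\sigma$ for each σ. Give (u,B,t) the label $a_\sigma$ with $\sigma=t_{\ell(u)}$, which lies in $F_B$. In the first case of the UGC, the energy is at most $1+n_0\kappa+n_0\zeta/\kappa$. This is at most 1+2ρ for small ζ.

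*Soundness.* In the second case, we show that every sparse fractional assignment costs at least 2−5ρ. Take one of cost at most 2. Fix B, and let $f_u(t)$ be the distribution at (u,B,t). Let $I_u=\sum_k\mathbb E\operatorname{tv}(f_u(t),f_u(t^{(k)}))$, where $t^{(k)}$ resamples coordinate k. The second family gives $\mathbb E I_u\le2/\kappa$. So $I_u\le2/\kappa^2$ with probability at least 1−κ.

Friedgut's theorem [9] states that a Boolean function on the uniform cube with total influence at most I agrees, outside a ξ fraction of inputs, with a function of a number of bits bounded in terms of I and ξ. Identify B with $\{0,1\}^{\log_2m}$ and put M = ⌈|L|/κ⌉. For each label a, the total influence of $[f_u(t)(a)>\tau]$, integrated over τ ∈ [0,1], is at most $mI_u$. So each of the M equal subintervals of [0,1] contains a threshold with total influence at most $MmI_u$. The average of these M indicators is within 1/M of $f_u(t)(a)$. Apply Friedgut's theorem to each indicator with ξ = 1/M.

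When $I_u\le2/\kappa^2$, this gives an $\mathbb R^L$-valued function $h_u$ that depends on a set $J_u$ of at most J coordinates and has $e_u:=\mathbb E\operatorname{tv}(f_u,h_u)\le\kappa$. Here J depends only on m, |L| and κ. For the other u, let $h_u$ be a constant distribution and $J_u=\emptyset$. Then $\mathbb E e_u\le2\kappa$.

Labeling each u by a random element of $J_u$, when there is one, shows that $\varphi_{uv}(J_u)$ meets $J_v$ with probability at most J²ζ. Choose ζ so that this is at most κ. On every other edge, $h_u(t)$ and $h_v(t')$ are independent, where t′ is as in the third family. For an independent uniform $\tilde t$, the triangle inequality then gives

$$\mathbb E\operatorname{tv}(f_u(t),f_u(\tilde t))\le2e_u+2\,\mathbb E\operatorname{tv}(h_u(t),h_v(t'))\le4e_u+2e_v+2\,\mathbb E\operatorname{tv}(f_u(t),f_v(t')).$$

By the third family, the last expectation averages to at most 2κ over the edges. So the left side averages to at most 17κ over u.

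Now draw one vertex u, and an independent $\tilde t_B$ for every B. Give the base variable B the distribution at $(u,B,\tilde t_B)$. This is a sparse fractional assignment of the base instance. Its expected cost exceeds the cost of the first family by at most 34mκ ≤ ρ. By (5), the first family costs at least 2−5ρ.

*Conclusion.* Suppose an algorithm achieves factor 2−ε with s labels. For each product that it outputs, intersect the subsets with the flats and solve the LP for the cheapest fractional assignment supported on them.

In the first case, some product contains an assignment of energy at most (2−10ρ)(1+2ρ) < 2−5ρ. This assignment pays no data cost, so some LP has value below 2−5ρ. In the second case, no LP does. This distinguishes the two cases in polynomial time. □

### Proof of Corollary 3.6

For unbounded splitting depth, combine Theorem 3.5 with [14]. For splitting depth at most N, Theorem 3.3 shows that it suffices to find a skeleton of bounded height.

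In a loopless matroid of rank k, the closures of disjoint subsets of a basis are disjoint, by submodularity of rank. Repeatedly halving a basis gives ⌊log₂ k⌋ ≤ N. So the geometry is its own skeleton, of height $k<2^{N+1}$.

In a hierarchy, define the depth of a flat as the splitting depth of the flats inside it. This can be computed from the leaves upward. Let 𝓗 consist of L and the flats whose depth is smaller than their parent's. Depth strictly decreases along descending chains of 𝓗, so the height is at most N+1.

For G ∈ 𝓗, the subflats with the same depth as G intersect pairwise, since two disjoint ones would increase the depth of G. They are therefore nested and share a label, which we take as rep(G). Every flat has the same depth as the smallest member of 𝓗 containing it, so 𝓗 is a skeleton. □
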